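# On the ultimate convergence rate of isotropic algorithms with hindsight, memory and branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how fast an isotropic algorithm can converge when it is steered by an oracle that knows the optimum but not the future random directions. Gelly, Mary and Teytaud proved that the constant of linear convergence in dimension $d$ is at best $1-O(1/d)$ if each direction yields one point, whose parent is fixed before the direction is drawn. We let the oracle pick the parents afterwards in an unlimited archive, create $\lambda$ points per direction, and move freely along a remembered subspace of dimension $m$. Write $e^{-R}$ for the best constant per direction, $L=\ln\lambda$ and $D=d-m$. As $D\to\infty$, we prove that $R\sim 1/(2D)$ if and only if $L=o(D)$. We also determine the benefit of branching, with its constant:
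$$R=\frac1{2D}+(2+o(1))\frac{L}{D^2}\ln\Big(e+\frac DL\Big),$$
provided that $L\ge(\ln D)^8$ and that $L/D$ tends to $0$ or to $\infty$. Finally, we consider searches with a single current point, whose direction is isotropic around the $m$ previous ones. For these, taking it orthogonal to them is optimal in every dimension $d\ge m+2$.

## 1 Introduction: can an archive pay for isotropy?

Gelly, Mary and Teytaud [6, Theorem 2] consider algorithms that select a visited point, draw a uniform direction, and receive a step size from an oracle. They show that the logarithm of the distance to the optimum decreases by $O(1/d)$ per step in expectation. Jägersküpper [7, 8] proved runtime lower bounds for hit-and-run and for direct search with isotropic sampling, including bounds that fail only with exponentially small probability. Akimoto, Auger and Glasmachers [1] gave the explicit one-step bound $1/d$, which is used in [12] for the $(1+1)$-ES on arbitrary functions. Exact line search on the sphere function attains this order [16]. Bounds of the same order are now known for learners that receive random linear measurements and store $O(d^2)$ bits ([13], following [15]). Those concern ignorance of the optimum, and do not apply to an oracle.

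In the one-step bounds of [1, 6], (i) the parent is independent of the direction, and (ii) earlier directions cannot be used again. Both assumptions matter. Without (i), a large archive may contain a point that is almost aligned with the new direction. Without (ii), $d$ directions are enough to hit the optimum. This leaves two questions:

1. Does the bound survive if the oracle chooses the parents with hindsight, and even keeps many points per direction in order to decide later which was best?
2. What is gained by correlating successive directions? This is left open in the conclusion of [6].

For the first question, the bound survives with the sharp rate $1/(2d)$, exactly as long as the number of points per direction is subexponential in $d$. Our main result is the size of the correction. In the subexponential range $\ln\lambda\ge(\ln d)^8$, it is asymptotic to $2d^{-2}\ln\lambda\,\ln(d/\ln\lambda)$. The second logarithm appears because a single deviation from the greedy step can be exploited by selection on many time scales. For the second question, remembering $m$ directions amounts to replacing $d$ by $d-m$. We know of no earlier sharp bounds for these oracle models.

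Section 2 states the main theorem and collects the tools. Sections 3 and 4 prove it for subexponential and for larger $\lambda$. Section 5 treats correlated directions.

The optimum is placed at the origin. The fitness function is arbitrary and plays no further role. The letter $C$ denotes absolute constants that may change from line to line.

## 2 If the parents are chosen after the direction

Fix integers $\lambda\ge1$ and $0\le m\le d-2$. An algorithm holds a finite archive $A_n\subset\mathbb R^d$ and an $m$-dimensional subspace $W_n$. Initially $A_0$ is nonempty and disjoint from $W_0$. Epoch $n$ runs as follows:

- Draw $v_n$ uniformly on the unit sphere, independently of the past, and put $U_n=W_{n-1}+\mathbb Rv_n$.
- Add to the archive at most $\lambda$ points, chosen freely in $A_{n-1}+U_n$.
- Choose any $m$-dimensional subspace $W_n\subset U_n$.

The choices are measurable, may be randomized, and may use everything except future directions. Let $R=R(d,m,\lambda)$ be the smallest number such that every such algorithm satisfies
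$$\limsup_{n\to\infty}\ -\frac1n\ln\min_{x\in A_n}\|x\|\le R\qquad\text{almost surely.}$$

The algorithms of [6, Theorem 2] are a subclass of the case $m=0$, $\lambda=1$. The subspace $W_n$ can store momentum vectors or the last $m$ directions. It can also store the differences within a population of $m+1$ points, which allows every affine recombination of them.

**Theorem 1 (the ultimate rate).** *Let $D=d-m\to\infty$ and $L=\ln\lambda$.*

*(a) If $L=o(D)$, then, with $L'=L+20\ln D$,*
$$\frac1{2D}\le R\le\frac1{2D}+(2+o(1))\frac{L'}{D^2}\ln\frac D{L'}.$$

*(b) If $(\ln D)^8\le L=o(D)$, then*
$$R=\frac1{2D}+(2+o(1))\frac{L}{D^2}\ln\frac DL .$$

*(c) If $L=\Theta(D)$, then $R-1/(2D)=\Theta(1/D)$.*

*(d) If $L/D\to\infty$, then $R=(2+o(1))L/D^2$.*

*In particular, $2DR\to1$ if and only if $\ln\lambda=o(D)$. The lower bounds on $R$ are achieved almost surely.*

For $m=0$ and $\lambda=1$, part (a) gives $R=1/(2d)+O((\ln d)^2/d^2)$, even with hindsight.

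### 2.1 Memory only lowers the dimension

**Lemma 1.** *There are uniform unit vectors $v'_n\in\mathbb R^D$, each independent of the past, and linear maps $J_n:\mathbb R^d\to\mathbb R^D$, known at epoch $n$, such that*
$$\|J_nx\|=\operatorname{dist}(x,W_n),\qquad J_n(x+U_n)=J_{n-1}x+\mathbb Rv'_n .$$

**Proof:** Each $J_n$ will vanish on $W_n$ and be an isometry on $W_n^\perp$. Choose any such $J_0$. Write $W_{n-1}^\perp=U_n^\perp\oplus\mathbb Ra$ and $W_n^\perp=U_n^\perp\oplus\mathbb Ra'$ as orthogonal sums, with unit vectors $a,a'$, where $a$ is the normalized projection of $v_n$. Given the past, $a$ is uniform on the sphere of $W_{n-1}^\perp$. Let $J_n=J_{n-1}$ on $U_n^\perp$, and let $J_na'=v_n'=J_{n-1}a$. □

Until the end of Section 4 we work in $\mathbb R^D$ and write $v_n$ for $v_n'$.

An *$N$-population* over $T$ epochs consists, for each $n\le T$, of a set of at most $N$ paths $(x_0,\dots,x_n)$ with $x_0\ne0$ and $x_t-x_{t-1}\in\mathbb Rv_t$. This set is known at epoch $n$, and each of its paths extends a path of the preceding set. The *gain* is
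$$G=\max\ln(\|x_0\|/\|x_T\|),$$
the maximum being over the final paths. Lemma 1 has two consequences.

- The images of the archive under $J_n$ follow such paths, if an old point is regarded as its own child. Each member has at most $1+\lambda t$ descendants $t$ epochs later. Since $\|J_nx\|\le\|x\|$, it suffices to bound the progress of these images.
- Every $\lambda$-population started from one point can be realized by an algorithm. Placing the new points in $W_n^\perp$ preserves their norms. If $G\ge0$, restart the construction from its best final point, after rotation and scaling. The strong law of large numbers then shows that the rate $EG/T$ is achieved almost surely.

Let $s$ be the sine of the angle between a fixed vector and a uniform direction of $\mathbb R^n$, $n\ge2$. Then $s^2$ has the law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$. Hence
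$$Es^2=1-1/n,\qquad P(s\le u)\le u^{n-1}. \tag{1}$$
The greedy path $x_n=(I-v_nv_n^\top)x_{n-1}$ and Jensen's inequality give $R\ge-\frac12\ln(1-1/D)\ge1/(2D)$.

### 2.2 A finite horizon is enough

Let $\ell$ be the least positive integer with $\ell-\ln\ell\ge L+20\ln D$, and let $N=\lfloor e^\ell/D^{11}\rfloor$. Then $\ell\sim L'$ and $N\ge\lambda\ell D^9$.

**Lemma 2.** *Let $D\ge3$, $T\le D^2$ and $g\ge0$. If every $N$-population over $T$ epochs satisfies $P(G>g)\le D^{-6}$, then $R\le g/T+C\ell/D^3$.*

**Proof:** We use the first-moment method for branching random walks (see [11]). In one epoch, the norm along a path is multiplied by at least the sine in (1), and $E[1/s]\le2$. With $B=T\ell$ and $G^+=\max(G,0)$, it follows that
$$Ee^{G^+}\le(2N)^T\le e^B,\qquad\text{so}\qquad Ee^{G^+/B}\le e .$$
Cauchy–Schwarz gives $EG^+\le g+CB/D^3$. For $p=1/(BD^3)$, a second-order expansion then gives
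$$Ee^{pG^+}\le\exp(pg+CD^{-6}).$$
The same bound holds conditionally on the past, from any starting epoch.

Let $K=\ell D^6$. During $KT$ epochs, one member has at most $1+\lambda KT\le N$ descendants. They form $K$ successive $N$-populations. The sum $\Phi_n$ of $\|x\|^{-p}$ over all members at epoch $n$ therefore satisfies
$$E\Phi_{n+KT}\le\exp\big(\ell+Kpg+CKD^{-6}\big)\,E\Phi_n .$$
Apply Markov's inequality and the Borel–Cantelli lemma at multiples of $KT$. Since the smallest norm in the original archive is nonincreasing, we get $R\le g/T+CD^{-6}/(pT)$, as claimed. □

### 2.3 Products of random projections

Let $H_1,H_2,\dots$ be independent uniform $k$-dimensional subspaces of $\mathbb R^D$, with $k\le D/2$ and orthogonal projections $\Pi_t$. Put
$$Q_t=\frac{I-\Pi_t}{\sqrt{1-k/D}},\qquad Q_{t,j}=Q_t\cdots Q_{j+1},\qquad \Xi_t=Q_t^2-I=\frac{kI-D\Pi_t}{D-k},$$
with $Q_{t,t}=I$. Note that $E\,\Xi_t=0$.

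**Lemma 3.** *Let $a_t,b_t$ be known before $H_t$ is drawn, and suppose that $\|a_t\|^2\|b_t\|^2+\langle a_t,b_t\rangle^2\le s_t^2$ for deterministic numbers $s_t\ge 0$. With probability at least $1-2e^{-u}$, all partial sums of $\sum_t\langle a_t,\Xi_tb_t\rangle$ are bounded in absolute value by*
$$\frac{\sqrt{2ku\sum_ts_t^2}+2u\max_ts_t}{D-k}. \tag{2}$$
*Moreover, for a suitable $C$, let $\omega=C(\sqrt{knu}+u)/D$ and assume $\omega\le1$. For fixed $a,b$, with probability at least $1-4e^{-u}$,*
$$|\langle Q_{t,0}a,Q_{t,0}b\rangle-\langle a,b\rangle|\le\omega\|a\|\|b\|\quad\text{for all }t\le n. \tag{3}$$

**Proof:** Realize $H_t$ as the range of a standard Gaussian $D\times k$ matrix $Y$. By symmetry, $E[YY^\top\mid H_t]=D\Pi_t$. The matrix $(a_tb_t^\top+b_ta_t^\top)/2$ has squared Frobenius norm at most $s_t^2/2$ and operator norm at most $s_t$. Jensen's inequality and the chi-square moment generating function give
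$$\ln E\big[e^{\theta(D-k)\langle a_t,\Xi_tb_t\rangle}\mid\text{past}\big]\le\frac{k\theta^2s_t^2}{2(1-2|\theta|s_t)}\qquad(2|\theta|s_t<1).$$
The maximal inequality for the exponential supermartingale, optimized over $\theta$ as in [3, Section 2.4], yields (2).

For a unit vector $a$, apply (2) to $a_t=b_t=Q_{t-1,0}a$, replaced by zero once its squared norm has exceeded $2$. The terms of the sum are the increments of $\|Q_{t,0}a\|^2$, so (3) holds for $a=b$. Polarization gives the general case. □

Inequality (3) is a bound of Johnson–Lindenstrauss type [10].

## 3 If the number of offspring is subexponential

### 3.1 Branching gains little

**Theorem 2 (upper bound on the rate).** *If $\alpha=\ell/D\to0$, then*
$$R\le\frac1{2D}+(2+o(1))\frac{\alpha\ln(1/\alpha)}D .$$

**Proof:** We show that the deviations from the greedy path stay almost orthogonal to it, whichever path is finally selected. Put
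$$\Lambda=\ln(1/\alpha),\qquad S=\lfloor\alpha^{-2}\Lambda^{-9/4}\rfloor,\qquad r=\lfloor\Lambda^{1/2}\rfloor,\qquad T=rS\ell\le D^2 .$$
Thus $\alpha\sqrt S\sim\Lambda^{-9/8}$ and $\ln S\sim2\Lambda$.

Consider an $N$-population over $T$ epochs. Group the epochs into *cells* of length $\ell$, and the cells into $r$ *blocks* of $S$ cells. In this proof, time is counted in cells. Let $H_t$ be the span of the directions of cell $t$, and use Section 2.3 with $k=\ell$.

Along any path, the points $\tilde x_t=(1-\alpha)^{-t/2}x_{t\ell}$ satisfy
$$\tilde x_t=Q_t\tilde x_{t-1}+\zeta_t,\qquad\zeta_t\in H_t .$$
Put $\zeta_0=x_0$. For a weight sequence $\phi$ supported in $[0,t]$, define
$$Z_t\phi=\sum_j\phi_jQ_{t,j}\zeta_j,\qquad|\phi|^2=\sum_j\phi_j^2\|\zeta_j\|^2 .$$
We use only weights of the form $\mathbf 1_I(j)$ or $\mathbf 1_I(j)/(u-j)$, where $I\subset[0,rS]$ is an interval and $u\le rS$ is an integer to its right. This class is closed under restriction to intervals, and has at most $(rS+1)^3$ elements.

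*Step 1: inner products change slowly.* For weights supported in $[0,b]$, the vectors $Z_b\phi$ and $Z_b\psi$ depend on the path only up to time $b$. There are at most $N$ such partial paths. Apply (3) with $u=2\ell$, conditionally on time $b$, and take a union bound over at most $D^{16}N$ choices. Outside an event of probability $D^{-7}$, for all paths, all $b<c\le rS$ and all such weights,
$$|\langle Z_c\phi,Z_c\psi\rangle-\langle Z_b\phi,Z_b\psi\rangle|\le C\alpha\sqrt{c-b}\,\|Z_b\phi\|\|Z_b\psi\|. \tag{4}$$

*Step 2: a rough orthogonality estimate.* Assume (4). We claim that if $0<c-i\le S$, with $\phi$ supported in $(i,c]$ and $\psi$ in $[0,i]$, then
$$\big|\|Z_c\phi\|^2-|\phi|^2\big|\le\delta|\phi|^2,\qquad|\langle Z_c\psi,Z_c\phi\rangle|\le\delta\|Z_i\psi\|\,|\phi|, \tag{5}$$
where $\delta=C\alpha\sqrt S\ln S=o(1)$.

We prove the two inequalities for $c-i\le2^h$, with respective constants $\delta_h$ and $\eta_h$, by induction on $h$. If $c-i=1$, then $Z_c\phi=\phi_c\zeta_c\in H_c$ and $Z_c\psi\perp H_c$. So $\delta_0=\eta_0=0$.

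Let $\omega_h=C\alpha2^{h/2}$ be the factor in (4), and suppose $\omega_h,\delta_h,\eta_h\le1$. If $2^h<c-i\le2^{h+1}$, split $\phi=\phi'+\phi''$ at $b=i+2^h$. For $\phi'$, use the induction hypothesis on $(i,b]$ and then (4). For $\phi''$, use it on $(b,c]$, together with $\|Z_b\psi\|^2\le(1+\omega_h)\|Z_i\psi\|^2$. This gives
$$|\langle Z_c\psi,Z_c\phi\rangle|\le(\eta_h+2\omega_h)\|Z_i\psi\|\,(|\phi'|+|\phi''|),$$
$$\big|\|Z_c\phi\|^2-|\phi|^2\big|\le(\delta_h+2\omega_h)|\phi|^2+2\sqrt2\,\eta_h|\phi'||\phi''| .$$
We may therefore take $\eta_{h+1}=\sqrt2(\eta_h+2\omega_h)$ and $\delta_{h+1}=\delta_h+2\omega_h+2\eta_h$. Then $\eta_h=2h\omega_h$ and $\delta_h\le Ch\omega_h$. Both are $o(1)$ while $2^h\le2S$, which proves (5).

*Step 3: the sharp estimate.* Let $(i,c]$ be a block, and let $\psi$ be the indicator of $\{0\}$ or of an earlier block. Put $a_t=Z_t\psi$ and $z_t=Z_t\mathbf 1_{(i,t]}$. Since $a_t\perp\zeta_t$ for $t>i$,
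$$\langle a_c,z_c\rangle=\sum_{i<t\le c}\langle a_{t-1},\Xi_tz_{t-1}\rangle .$$
Define $\phi^{n,t}_j=\mathbf 1_{(i,n]}(j)/(t-j)$. Then $\sum_{i<n<t}\phi^{n,t}=\mathbf 1_{(i,t-1]}$, and so
$$\langle a_c,z_c\rangle=\sum_{i<n<c}M_n,\qquad M_n=\sum_{n<t\le c}\langle a_{t-1},\Xi_tZ_{t-1}\phi^{n,t}\rangle .$$

The sum $M_n$ involves the path only up to time $n$. Condition on that time, and fix one of the at most $N$ partial paths. On the event (4), inequalities (4) and (5) show that the hypothesis of Lemma 3 holds with
$$s_t=(1+C\delta)\|a_i\|\,|\phi^{n,t}|,$$
a number known at time $n$. Replace by zero any term for which the hypothesis fails. This decision is made before $H_t$ is drawn, and changes nothing for the final paths on the event (4).

Now apply (2) with $u=k=\ell$. There are at most $r^2SN\le D^3N$ sums. Outside a further event of probability $2D^{-8}$, every final path satisfies
$$|M_n|\le(1+o(1))\,\alpha\|a_i\|\Big(\sqrt{2\textstyle\sum_t|\phi^{n,t}|^2}+2|\phi^{n,n+1}|\Big).$$
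Each pair $j<t$ occurs for $t-j$ values of $n$. Hence
$$\sum_{n,t}|\phi^{n,t}|^2\le(1+\ln S)\,|\mathbf 1_{(i,c]}|^2,\qquad\sum_n|\phi^{n,n+1}|^2\le2\,|\mathbf 1_{(i,c]}|^2 .$$
Cauchy–Schwarz in $n$, followed by (4) and (5), gives
$$|\langle a_c,z_c\rangle|\le(1+o(1))\,\alpha\sqrt{2S\ln S}\;\|a_c\|\|z_c\|. \tag{6}$$

*Step 4: summing the blocks.* Write $\tilde x_{rS}=y+z^1+\dots+z^r$, where $y=Q_{rS,0}x_0$ and $z^j$ is the contribution of block $j$. We have $\alpha\sqrt{rS}=o(\alpha\sqrt{S\ln S})$. So (4) and (6) show that any two of these $r+1$ vectors have an absolute inner product at most $\eta$ times the product of their norms, where
$$\eta=(1+o(1))\alpha\sqrt{2S\ln S}.$$
With $\sigma^2=\sum_j\|z^j\|^2$,
$$\|\tilde x_{rS}\|^2\ge\|y\|^2-2\eta\sqrt r\,\|y\|\sigma+(1-r\eta)\sigma^2\ge\|y\|^2\Big(1-\frac{r\eta^2}{1-r\eta}\Big).$$
Here $r\eta=O(\Lambda^{-1/8})$, and $r\eta^2$ has order $\Lambda^{-3/4}$. By (4), $\|y\|^2\ge(1-O(\Lambda^{-7/8}))\|x_0\|^2$. With probability at least $1-D^{-6}$, we thus have
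$$G\le-\frac{rS}2\ln(1-\alpha)+(1+o(1))\,rS\alpha^2\ln S .$$
Divide by $T=rS\ell$ and apply Lemma 2. □

This proves Theorem 1(a) and the upper bound in (b).

### 3.2 Branching works

**Theorem 3 (the bound is attained).** *If $D\to\infty$ and $(\ln D)^8\le L=o(D)$, then*
$$R\ge\frac1{2D}+(2-o(1))\frac L{D^2}\ln\frac DL .$$

We first describe a path that makes slight use of future directions, and then build a population that finds an equally good path without knowing them. Postponing decisions by keeping a list is the idea of tree coding [9]. The branching rule is of the "go with the winners" type [2], and the truncation of likelihood ratios is as in [4].

**Proof:** Fix $\varepsilon\in(0,1/2)$ and put
$$\Lambda=\ln\frac DL,\quad T=\Big\lfloor\frac{D^2}{L\Lambda^2}\Big\rfloor,\quad\kappa=\sqrt{\frac{(1-\varepsilon)L}\Lambda},\quad\theta_s=\frac\kappa{s+L},\quad\beta=\frac1D\sum_{s=1}^T\theta_s .$$
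Since $\ln(1+T/L)$ is at most $2\Lambda$ and asymptotic to it,
$$\beta\sim\frac{2\kappa\Lambda}D,\qquad T\beta^2\le\frac C\Lambda,\qquad\sum_{s\le T}\theta_s^2\le\frac1\Lambda,\qquad\sum_{s\le T}s\theta_s^2\le2(1-\varepsilon)L. \tag{7}$$

Use Section 2.3 with $k=1$ and $H_t=\mathbb Rv_t$, and start from a unit vector $x_0$. Define
$$y_t=Q_{t,0}x_0,\qquad w_{j,t}=Q_{t,j}v_j,$$
$$\xi_{j,t}=D\langle y_{t-1},\Xi_tw_{j,t-1}\rangle,\qquad\mu_{j,t}=\sum_{j<u\le t}\theta_{u-j}\xi_{j,u}.$$
Every $\zeta\in\mathbb R^T$ defines a path
$$x_t=(1-1/D)^{t/2}\tilde x_t,\qquad\tilde x_t=y_t-\beta\sum_{j\le t}\zeta_jw_{j,t},$$
with $x_t-x_{t-1}\in\mathbb Rv_t$. The choice $\zeta=0$ is the greedy path. In Steps 1–3 we study the anticipating choice
$$\zeta_j=\mu_{j,T}+\gamma_j,$$
where the $\gamma_j$ are standard Gaussian variables, independent of each other and of the directions.

*Step 1: stopping.* At time $j$, the vector $w_{j,j}=v_j$ is orthogonal to $y_j$ and to all earlier $w_{i,j}$. Apply (3) with $u=5\ln D$. With probability $1-o(1)$, for every $t\le T$, the Gram matrix of $y_t,w_{1,t},\dots,w_{t,t}$ is entrywise within $\delta=C\sqrt{\ln D/L}$ of the identity.

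We stop all processes at the first time this fails. The moment bounds below refer to the stopped processes, and conclusions in probability carry over to the original ones.

For fixed $a,b$, the fourth moments of the sphere give
$$E\langle a,\Xi_tb\rangle^2=\frac{D\|a\|^2\|b\|^2+(D-2)\langle a,b\rangle^2}{(D+2)(D-1)^2}.$$
Before stopping, $\xi_{j,t}$ therefore has conditional mean $0$ and conditional variance $1+o(1)$, uniformly. By (2), we also have
$$\|\langle a,\Xi_tb\rangle\|_{L^q}\le Cq\|a\|\|b\|/D\qquad(q\ge2). \tag{8}$$
The off-diagonal Gram entries are martingales started at zero. Hence, for $i<j\le t$,
$$E\langle y_t,w_{j,t}\rangle^2+E\langle w_{i,t},w_{j,t}\rangle^2\le C(t-j)/D^2. \tag{9}$$

*Step 2: the anticipating path gains $T\beta^2$.* Put $z_t=\sum_{j\le t}\mu_{j,t}w_{j,t}$. Then $z_t=Q_t(z_{t-1}+e_t)$, where
$$e_t=\sum_{j<t}\theta_{t-j}\xi_{j,t}w_{j,t-1}=DB_t\Xi_ty_{t-1},\qquad B_t=\sum_{j<t}\theta_{t-j}w_{j,t-1}w_{j,t-1}^\top .$$
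Apply (8) to the rows of $B_t$, and then (9) and (7):
$$E\|e_t\|^2\le CE\|B_t\|_F^2\le C\Big(\sum_s\theta_s^2+T\beta^2\Big)\le C/\Lambda .$$
Both $e_t$ and $\Xi_t$ are conditionally centered. By Cauchy–Schwarz and (8), the conditional mean of $\langle\Xi_tz_{t-1},e_t\rangle$ is at most $C\beta\|z_{t-1}\|$. Therefore
$$E\|z_t\|^2\le E\|z_{t-1}\|^2+C\beta E\|z_{t-1}\|+\frac C\Lambda\le\Big(1+\frac1T\Big)E\|z_{t-1}\|^2+\frac C\Lambda,$$
and so $E\|z_t\|^2\le CT/\Lambda$ for all $t\le T$.

Next, the increment of $\langle y_t,z_t\rangle=\sum_j\mu_{j,t}\langle y_t,w_{j,t}\rangle$ equals
$$\langle y_{t-1},\Xi_tz_{t-1}\rangle+\sum_{j<t}\theta_{t-j}\xi_{j,t}\langle y_{t-1},w_{j,t-1}\rangle+\frac1D\sum_{j<t}\theta_{t-j}\xi_{j,t}^2 .$$
The first two terms are martingale differences. Their $L^2$ norms are at most $C\sqrt T/D$ and $C\sum_s\theta_s\sqrt s/D\le C\kappa\sqrt T/D$. Their sums over $t$ are thus $o(T\beta)$ in $L^2$.

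The third term has $L^2$ norm at most $C\beta$ and, before stopping, conditional mean $(1+o(1))D^{-1}\sum_{s<t}\theta_s$. As $\sum_ss\theta_s\le\kappa T=o(TD\beta)$, we obtain
$$\langle y_T,z_T\rangle=(1+o_P(1))T\beta,$$
where $o_P(1)$ tends to zero in probability.

Finally, let $z'=\sum_j\gamma_jw_{j,T}$. By (9), $\langle y_T,z'\rangle$ has $L^2$ norm $O(T/D)=o(T\beta)$. Given directions satisfying Step 1, $\|z'\|^2$ has mean $(1+o(1))T$ and variance at most $C(T+\delta^2T^2)$. So $\|z_T+z'\|^2=(1+o_P(1))T$. Expanding $\tilde x_T=y_T-\beta(z_T+z')$ shows that, with probability $1-o(1)$,
$$\|\tilde x_T\|^2\le\|y_T\|^2-(1-\varepsilon)T\beta^2. \tag{10}$$

*Step 3: the path never knows much about the future.* Let $f_n$ and $g_n$ be the Gaussian densities on $\mathbb R^n$ with identity covariance and respective means $(\mu_{j,n})_{j\le n}$ and $(\mu_{j,T})_{j\le n}$. The density $f_n$ is known at epoch $n$, while $g_n$ is the density of $(\zeta_1,\dots,\zeta_n)$ given all directions. We claim that, with probability $1-o(1)$,
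$$g_n(\zeta_1,\dots,\zeta_n)\le e^{(1-\varepsilon/2)L}f_n(\zeta_1,\dots,\zeta_n)\quad\text{for all }n\le T. \tag{11}$$

Fix $n$ and consider the martingale $V_t=(\mu_{j,t}-\mu_{j,n})_{j\le n}$, $t\ge n$, with increments $\Delta_t$. The logarithm of the ratio $g_n/f_n$ in (11) is
$$\tfrac12\|V_T\|^2+\sum_{j\le n}\gamma_j(V_T)_j. \tag{12}$$
Stop $V_t$ also when $\|V_t\|^2$ first exceeds $2L$. Put $\pi_t=\sum_{j\le n}\theta_{t-j}^2$. By (7), $\pi_t\le1$ and $\sum_{t>n}\pi_t\le2(1-\varepsilon)L$. Thus
$$\|V_T\|^2\le(2-2\varepsilon+o(1))L+\sum_tF_t,$$
with the martingale differences
$$F_t=\|\Delta_t\|^2-E[\|\Delta_t\|^2\mid\text{past}]+2\langle V_{t-1},\Delta_t\rangle .$$
We have $\langle V_{t-1},\Delta_t\rangle=D\langle y_{t-1},\Xi_tb\rangle$ with $b=\sum_{j\le n}(V_{t-1})_j\theta_{t-j}w_{j,t-1}$. Before stopping, $\|b\|^2\le2L(\theta_{t-n}^2+\delta\pi_t)$. With $q=\lceil\ln D\rceil$, (8) gives
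$$\|F_t\|_{L^q}^2\le Cq^4\pi_t^2+Cq^2L(\theta_{t-n}^2+\delta\pi_t).$$
For martingale differences and $q>2$, one has $\|\sum_t F_t\|_{L^q}^2\le(q-1)\sum_t\|F_t\|_{L^q}^2$ [14]. Since $L\ge(\ln D)^8$,
$$\Big\|\sum_tF_t\Big\|_{L^q}^2\le C(q^5L+q^3\delta L^2)=o(L^2).$$
By Markov's inequality, $\|V_T\|^2\le(2-\frac32\varepsilon)L$ except with probability $D^{-3}$. In that case the additional stopping did not occur. The Gaussian term in (12) is then at most $C\sqrt{L\ln D}=o(L)$, again except with probability $D^{-3}$. A union bound over $n\le T\le D^2$ proves (11).

*Step 4: a population replaces the anticipation.* Start with $N_0=\lceil e^{(1-\varepsilon/4)L}\rceil$ particles carrying the empty sequence, and put $f_0=1$. At epoch $n$, a particle $a\in\mathbb R^{n-1}$ is replaced by children $(a,b)$. The values $b$ form a Poisson process of intensity
$$\frac{f_n(a,b)}{f_{n-1}(a)}\,db,$$
independently for different particles. This rule uses no future direction.

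Condition on all directions. Generation $n$ has mean measure $N_0f_n$. So the probability that some generation exceeds $\lambda-1$ particles is at most $TN_0/(\lambda-1)=o(1)$.

Let $\mathcal G\subset\mathbb R^T$ be the set of sequences satisfying (10) and (11). Define
$$h_n(a)=\frac1{f_n(a)}\int_{\mathbb R^{T-n}}\mathbf 1_{\mathcal G}(a,b)\,g_T(a,b)\,db,\qquad Y_n=\frac1{N_0}\sum_{a\text{ in generation }n}h_n(a).$$
By (11), $h_n\le e^{(1-\varepsilon/2)L}$. The mean and variance formulas for Poisson sums show that $Y_n$ is a martingale with
$$Y_0=\int_{\mathcal G}g_T,\qquad E(Y_n-Y_{n-1})^2=\frac1{N_0}\int h_n^2f_n\le e^{-\varepsilon L/4}.$$
Steps 2 and 3 say that $Y_0\to1$ in probability over the directions. Since $Te^{-\varepsilon L/4}\to0$, we get $Y_T>0$ with probability $1-o(1)$. Some final particle then belongs to $\mathcal G$.

Run this system together with the greedy path, and discard the particles if their number would exceed $\lambda-1$. This is a $\lambda$-population with $G\ge0$. As $E\|y_T\|^2=1$, its best final point satisfies $E\|\tilde x_T\|^2\le1-(1-2\varepsilon)T\beta^2$ for large $D$. Jensen's inequality gives
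$$\frac{EG}T\ge\frac1{2D}+(1-2\varepsilon)\frac{\beta^2}2 .$$
By (7), $\beta^2/2\sim2(1-\varepsilon)L\Lambda/D^2$. Letting $\varepsilon$ tend to zero ends the proof. □

Theorem 1(b) follows.

## 4 If the number of offspring is exponential or larger

**Theorem 4 (very large populations).** *As $D\to\infty$, for any $\lambda$,*
$$R\le(2+o(1))(\sqrt\ell+\sqrt D)^2/D^2 .$$
*If moreover $L/D\to\infty$, then $R\ge(2-o(1))L/D^2$.*

**Proof of the upper bound:** Take an $N$-population over $T=D^2$ epochs. For a member $x_n$, let $\rho_k$ be its distance to the span of $v_{n+1},\dots,v_{n+k}$, and put
$$\Sigma=\sum_{k=1}^{D-1}\ln\frac{\rho_0}{\rho_k}=\sum_{k=1}^{D-1}(D-k)\ln\frac{\rho_{k-1}}{\rho_k}.$$
Given epoch $n$, the ratios $\rho_k/\rho_{k-1}$ are independent sines in dimensions $D-k+1$. By (1), $\Sigma$ is stochastically dominated by a sum of $D$ independent standard exponential variables. Such a sum exceeds $D+\sqrt{2D\ell}+\ell$ with probability at most $e^{-\ell}$ [3, Section 2.4]. With probability at least $1-D^{-9}$, all members at all epochs $n<T$ therefore have $\Sigma\le\bar\Sigma:=(\sqrt\ell+\sqrt D)^2$.

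Along a final path, let $h_t=\ln(\|x_0\|/\|x_t\|)$, extended as a constant before $0$ and after $T$. For $0\le n<T$ we have $h_{n+k}-h_n\le\ln(\rho_0/\rho_k)$, so
$$\sum_{k=1}^{D-1}(h_{n+k}-h_n)\le\bar\Sigma .$$
This also holds for $-D<n<0$, by the bound for $x_0$ and the nonnegativity of the terms of $\Sigma$. Summing over $-D<n<T$ gives $\binom D2h_T\le(T+D)\bar\Sigma$. Lemma 2 concludes.

**Proof of the lower bound:** Fix an integer $K\ge1$. Put $b=\lceil D/K\rceil$, $w=(K+1)b$ and $T=(K^2+K)b$. For $0\le i<K^2$, let $V_i$ be the matrix with columns $v_{ib+1},\dots,v_{ib+w}$.

The singular values of a standard Gaussian $D\times w$ matrix lie within $\sqrt D+u$ of $\sqrt w$, with probability at least $1-2e^{-u^2/2}$ [5]. Its column norms are all $(1+o(1))\sqrt D$ with high probability. So, for a constant $C_K$, all $V_i$ have their $D$ singular values in $[1/C_K,C_K]$ with probability $1-o(1)$.

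For $\delta<1$, let $\mathcal N$ be the set of points of $(\delta/\sqrt w)\mathbb Z^w$ of norm at most $C_K+1$. On the event above, for every $\|x\|\le1$ and every $i$, some $\sigma\in\mathcal N$ satisfies $\|x+V_i\sigma\|\le C_K\delta$. Starting from a unit vector $x_0$, we can thus choose $\sigma^0,\sigma^1,\ldots\in\mathcal N$ in turn so that
$$\Big\|x_0+\sum_{i<K^2}(C_K\delta)^iV_i\sigma^i\Big\|\le(C_K\delta)^{K^2}.$$

The vector $\sigma^i$ is known at epoch $ib+w$. Until then we keep all its possible prefixes. That is, the population at epoch $n$ consists of the displayed sum restricted to $v_1,\dots,v_n$, for every combination of prefixes of the undecided $\sigma^i$. We also keep $x_0$, in case some $V_i$ is badly conditioned.

A volume comparison bounds the number of prefixes of length $j$ by $e^{O_K(D)}\delta^{-j}$. At any epoch, at most $K+1$ of the $\sigma^i$ are started and undecided, and their prefix lengths add up to at most $b(K+1)(K+2)/2$. The population therefore has at most $\lambda$ members for some $\delta$ with
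$$\ln\frac1\delta=\frac{(2-o(1))L}{b(K+1)(K+2)}\longrightarrow\infty .$$
It follows that
$$\frac{EG}T\ge(2-o(1))\frac L{D^2}\cdot\frac{K^3}{(K+1)^2(K+2)} .$$
Since $K$ is arbitrary, the bound follows. □

**End of the proof of Theorem 1:** Theorem 4 gives (d) and the upper bound in (c). Theorem 3 holds along every admissible sequence. So there is $a>0$ such that $R-1/(2D)\ge LD^{-2}\ln(D/L)$ whenever $D\ge1/a$ and $(\ln D)^8\le L\le aD$. As $R$ is nondecreasing in $\lambda$, this gives the lower bound in (c). It also shows that $2DR\to1$ forces $L=o(D)$. □

## 5 A comparison among forms of isotropy between epochs

Call a sequence of directions $u_n\in\mathbb R^d$ *isotropic of order $m$* if, given the past, the law of $u_n$ is invariant under all orthogonal maps fixing $u_{n-1},\dots,u_{n-m}$ (those that exist). Order $0$ is independent uniform sampling. Order $1$ includes the proposal of [6] to take each direction orthogonal to the previous one. Orthogonal sampling within one generation is studied in [17].

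**Theorem 5 (orthogonality is the best choice).** *Let $D=d-m\ge2$ and $X_0\neq0$. Let $X_n=X_{n-1}+\sigma_nu_n$, where the directions are isotropic of order $m$ and $\sigma_n\in\mathbb R$ does not depend on the future. Then, almost surely,*
$$\limsup_n-\frac1n\ln\|X_n\|\le\frac12\Big(\Psi\big(\tfrac D2\big)-\Psi\big(\tfrac{D-1}2\big)\Big),$$
*where $\Psi$ is the digamma function. Equality holds if $u_n$ is uniform among the unit vectors orthogonal to the $m$ previous directions and $\sigma_n$ minimizes $\|X_n\|$.*

**Proof:** Start from any $W_0$ missing $X_0$, and keep the last $m$ directions in $W_n$. Given the past, $u_n$ can be written as a vector of $W_{n-1}$ plus a multiple of a uniform unit vector of $W_{n-1}^\perp$. So Lemma 1 applies. The distance from $X_n$ to $W_n$ is at least its initial value times a product of $n$ independent sines in dimension $D$. The right-hand side of the theorem is $E[-\ln s]$ for such a sine, and the strong law gives the bound.

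For the orthogonal rule and $n>m$, the point $X_{n-1}$ is orthogonal to $u_{n-1},\dots,u_{n-m}$. The direction $u_n$ is uniform in the same $D$-dimensional space, so $\|X_n\|/\|X_{n-1}\|$ is exactly such a sine. □

By the same embedding, the upper bounds of Theorem 1 apply to these directions when an archive and hindsight are allowed. In particular, if $m=o(d)$ and $\ln\lambda=o(d)$, no form of isotropy of order $m$ improves the leading term $1/(2d)$.

## 6 Conclusion

We have proved that (i) the $1-O(1/d)$ barrier of [6] persists, with the sharp coefficient $1/2$, under hindsight, an unlimited archive, $o(d)$ remembered directions and $e^{o(d)}$ new points per direction; (ii) neither of the last two limits can be relaxed without changing that coefficient; and (iii) in the range of Theorem 1(b), branching is worth as much as $(4+o(1))L\ln(D/L)$ additional remembered directions.

The rates are counted per random direction, and the constructions of Sections 3.2 and 4 use the position of the optimum. They show that the bounds are sharp for oracles, and are not proposed as practical optimizers.

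Two cases remain open. When $L/D$ has a finite positive limit, we know only the order of the correction to $1/(2D)$. When $L<(\ln D)^8$, we bound the correction from above but do not determine it.
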